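# Beyond Paired Reversal: Optimal Averaging of Data Orders for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired reversal runs one epoch of stochastic gradient descent (SGD) in a given data order and in the opposite order, and averages the two results. Nguyen, Phan and Kalagnanam (2026) showed that, for $n$ components with bounded gradients and Lipschitz Hessians, this average depends on the order only by $O(\gamma^3n^3)$, where $\gamma$ is the step size. We ask what $m$ orders can achieve in place of two, and answer up to constant factors for every $m$ polynomial in $n$. The smallest worst-case order sensitivity is $\Theta(\gamma^3n^3/\min\{m,n\})$. It is attained by an explicit block reshuffling rule built from the cube map of a binary field, and negative weights cannot improve it. The smallest permutation variance of an average is $\Theta(\gamma^6(n^5/m^5+n^4/m))$, attained by a stratified form of paired reversal. Both upper bounds are independent of the dimension, and no bound has logarithmic slack.

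## 1 Introduction

Without-replacement SGD visits every component of a finite sum once per epoch, and its output depends on the order of the visits. Convergence is guaranteed for arbitrary orders (Nguyen et al., 2021), with better constants for random ones (Mishchenko et al., 2020).

Nguyen, Phan and Kalagnanam (2026), henceforth NPK, study the order dependence itself. They measure it by *order sensitivity*, the largest change in the output caused by reordering the data, and by *permutation variance*, the variance under a uniformly random order. For one epoch the sensitivity is quadratic in $\gamma$. Averaging the epoch with its reverse makes it cubic.

In the usual regime $\gamma\asymp1/n$, however, $\gamma^2n^2$ and $\gamma^3n^3$ are both of constant size. This raises a question: **how much order dependence must remain when $m$ epochs are averaged, and which $m$ orders should be used?** We answer it for both measures, under the assumptions of NPK.

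**Contributions.** The lower bounds below hold for all $m$ polynomial in $n$.

- We introduce *cubic block reshuffling*, a deterministic average of at most $m$ orders with sensitivity $O(\gamma^3n^3/\min\{m,n\})$. For $m=2$ it is paired reversal.
- We prove a matching lower bound for all choices of orders and real weights. In particular, $n^{100}$ orders improve on $n$ orders by at most a constant factor.
- We show that the optimal permutation variance is $\Theta(\gamma^6(n^5/m^5+n^4/m))$. For paired reversal itself, this replaces the bound $O(\gamma^6n^6)$ of NPK by the sharp value $\Theta(\gamma^6n^5)$.
- We show that two obvious extensions of paired reversal, cyclic shifts and independent reversed pairs, lose polynomial factors.

### 1.1 Related Work

**Structured shuffling.** FlipFlop (Rajput et al., 2022) and symmetric minibatch splitting (Shaw and Whalley, 2025) run an order and its reverse in succession. GraB (Lu et al., 2022) chooses orders from observed gradients, whereas ours do not depend on the data. The closest use of several coordinated orders is synchronized shuffling (Yun et al., 2022), which gives parallel workers cyclic shifts of one permutation.

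**Averages of splitting methods.** Averaging a product with its reverse goes back to Strang (1963). The average over all orders is studied by Childs et al. (2019) for product formulas and by Liu (2026) for quadratic SGD. Families that order every triple uniformly need at least $n$ permutations and exist with $n\,\mathrm{polylog}\,n$ of them (Tarui et al., 2003; Yuster, 2020). Such families cancel Taylor coefficients exactly, but do not determine the best error for a given budget $m$.

**Sampling and numerical integration.** Reversed pairs serve as antithetic samples in Lomelí et al. (2019), and Mitchell et al. (2022) develop kernel quadrature on permutations. Our randomized rule combines Latin hypercube sampling (McKay et al., 1979; Owen, 1997) with reflection inside strata (Haber, 1967). Our lower bounds adapt the fooling functions of Bakhvalov (1959) and the tensor-power argument of Welch (1974). The Fourier bound for the cube map is due to Gold (1968). These tools are classical. To our knowledge, the block construction and the two optimal laws are new.

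## 2 Problem Setup and Background

Let $F=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with $n\ge2$. For $\pi\in\mathcal S_n$, the epoch map is $T_\pi(w)=w_n$, where
$$w_0=w,\qquad w_t=w_{t-1}-\gamma\nabla f_{\pi(t)}(w_{t-1}).$$
Fix $L,G,\rho>0$. As in NPK, a *problem* consists of $C^2$ functions, in any dimension, with
$$\|\nabla f_i\|\le G,\qquad\|\nabla^2f_i\|\le L,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\rho\|x-y\|.$$
Write $g_i=\nabla f_i(w)$ and $H_i=\nabla^2f_i(w)$. Lemma 3.5 of NPK states that
$$\Big\|T_\pi(w)-w+\gamma\sum_ig_i-\gamma^2\sum_{s<t}H_{\pi(t)}g_{\pi(s)}\Big\|\le\tfrac12(\rho G^2+L^2G)\gamma^3n^3.\tag{1}$$

### 2.1 Averaging Schemes

An *$m$-order scheme* $\mathcal A$ is a list of at most $m$ pairs $(c_j,\pi_j)\in\mathbb R\times\mathcal S_n$ with $\sum_jc_j=1$. It does not depend on the problem or on $\gamma$. It is an *average* if all $c_j\ge0$. When the data are stored in the order $\sigma$, its output is
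$$T^{\mathcal A}_\sigma(w)=\sum_jc_jT_{\sigma\circ\pi_j}(w).$$
Paired reversal gives weight $\frac12$ to the identity and to its reverse. For uniform $\sigma$, every scheme has the same mean, $\mu(w)=\frac1{n!}\sum_\pi T_\pi(w)$.

We define the best constants in the two bounds of NPK:
$$\mathsf S(\mathcal A)=\sup\max_{\sigma,\sigma'}\frac{\|T^{\mathcal A}_\sigma(w)-T^{\mathcal A}_{\sigma'}(w)\|}{\rho G^2\gamma^3},\qquad
\mathsf V(\mathcal A)=\sup\frac{\mathbb E\|T^{\mathcal A}_\sigma(w)-\mu(w)\|^2}{(\rho G^2\gamma^3)^2}.$$
The suprema run over all problems, all $w$, and $0<\gamma\le1/(n\sqrt{\rho G})$. In $\mathsf V$, the order $\sigma$ is uniform, and the scheme may be random and independent of $\sigma$.

**Normalization.** Put $\lambda_0=\sqrt{G/\rho}$. Replacing $f_i(x)$ by $f_i(\lambda_0x)/(\lambda_0G)$ and $\gamma$ by $\gamma\sqrt{\rho G}$ preserves both ratios. We therefore assume throughout that
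$$G=\rho=1,\qquad\gamma n\le1.$$
For a unit vector $u$, Taylor's theorem gives $\|\nabla f_i(x+u)-\nabla f_i(x-u)-2\nabla^2f_i(x)u\|\le1$. Hence $\|\nabla^2f_i\|\le3/2$ automatically, and $L$ will not appear in the results. Theorems 3.6 and 3.9 of NPK now say that paired reversal has $\mathsf S=O(n^3)$ and $\mathsf V=O(n^6)$.

Constants $c,C>0$ and those in $O(\cdot)$ are absolute unless a dependence is indicated.

### 2.2 Cubic Block Reshuffling: Balancing Positions, Pairs and Prefixes

Let $q=2^\nu$ with $\nu$ odd. Identify $\{0,\dots,q-1\}$ with the field $\mathbb F_q$ by reading binary digits as coordinates in any basis over $\mathbb F_2$. Cubing is a bijection of $\mathbb F_q$, since $3\nmid q-1$. We also allow $q=1$, with $\mathbb F_1=\{0\}$.

> **Algorithm 1: Cubic Block Reshuffling (CBR)**
>
> 1. Take the largest $q\in\{1,2,8,32,\dots\}$ with $2q\le\min\{m,n\}$. Set $b=\lceil n/q\rceil$ and $N=qb$.
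> 2. Append $N-n$ zero functions. Cut the list into consecutive blocks $B_a$, $a\in\mathbb F_q$, of size $b$.
> 3. For each $\beta\in\mathbb F_q$, place block $B_{s^3+\beta}$ in slot $s$, for $s=0,\dots,q-1$. Form two orders, one reading every block forward and one reading every block backward.
> 4. Run these $2q$ epochs from $w$ and return their mean.

The zero functions do not move the iterate. We have $N\le2n$ and $q>\min\{m,n\}/8$.

Three features motivate the rule. Every block visits every slot equally often. Replacing $\beta$ by $\beta+a+a'$ exchanges the slots of $B_a$ and $B_{a'}$, so every pair of blocks is treated symmetrically. Finally, the cube map has small Fourier coefficients, which keeps prefix sums small for all data.

### 2.3 Stratified Reversal: Balancing Random Positions

A vector $U\in[0,1]^n$ with distinct entries defines an order by sorting. Write $T(U)$ for the resulting epoch output from $w$, and set
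$$h(U)=\tfrac12\big(T(U)+T(\mathbf1-U)\big).$$
For uniform $U$, this is paired reversal of a uniform order.

> **Algorithm 2: Stratified Reversal (SR)**
>
> 1. If $m<8$, use paired reversal. Otherwise set $M=\lfloor m/4\rfloor$.
> 2. Draw independent uniform $\tau_i\in\mathcal S_M$ and $V_{ik}\in[0,1]$, for $i\le n$ and $k\le M$.
> 3. With $k=\tau_i(j)$, set $U^j_i=(k-V_{ik})/M$ and $\tilde U^j_i=(k-1+V_{ik})/M$.
> 4. Return $\frac1{2M}\sum_{j=1}^M\big(h(U^j)+h(\tilde U^j)\big)$.

## 3 Advantages and Limits of Averaging

We treat order sensitivity first and permutation variance second. Appendix A contains the proofs.

### 3.1 Order-Sensitivity Reduction by Cubic Block Reshuffling

Call an array of vectors $X_i(t)$, with $1\le i,t\le N$, *admissible* with constant $C_0$ if
$$\sum_iX_i(t)=0,\qquad\|X_i(t)\|\le C_0,\qquad\|X_i(t+1)-X_i(t)\|\le C_0\gamma.$$
Centered component gradients along a gradient descent path are an example.

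**Lemma 3.1.** *Let $X,Y$ be admissible, and let $\pi$ be uniform among the $2q$ orders of CBR. With constants depending only on $C_0$,*
$$\sum_{t=0}^N\mathbb E\Big[\Big\|\sum_{s\le t}X_{\pi(s)}(s)\Big\|^2+\Big\|\sum_{s>t}X_{\pi(s)}(s)\Big\|^2\Big]\le CN^2b,\tag{2}$$
$$\mathbb E\sum_{s<t}\langle X_{\pi(s)}(s),Y_{\pi(t)}(t)\rangle=-\frac12\sum_i\langle X_i(1),Y_i(1)\rangle+O(\gamma N^2b).\tag{3}$$

**Proof.** See Appendix A.1. ∎

**Theorem 3.2.** *For all $n,m\ge2$,*
$$\mathsf S(\mathrm{CBR})\le\frac{Cn^3}{\min\{m,n\}}.$$

**Proof.** See Appendix A.2. ∎

The bound covers the whole epoch map, and so remains valid when $\gamma n$ is a constant. Its proof also gives a convergence guarantee.

**Corollary 3.3.** *Let $2\le m\le n$ and $F(w^0)-\inf F\le\Delta$, with $\Delta>0$. Let $w^{e+1}=T^{\mathrm{CBR}}_{\sigma_e}(w^e)$ for arbitrary orders $\sigma_e$. For every $K$, a suitable constant step size gives*
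$$\min_{e<K}\|\nabla F(w^e)\|^2\le C\Big[\frac\Delta K+\Big(\frac{\Delta}{nK}\Big)^{2/3}+\Big(\frac{\Delta}{\sqrt m\,K}\Big)^{4/5}\Big].$$

**Proof.** See Appendix A.3. ∎

The general guarantee for one arbitrary order is $O(K^{-2/3})$ (Nguyen et al., 2021). The corollary uses Lipschitz Hessians and counts rounds of $m$ parallel epochs. We do not claim that it is optimal in gradient evaluations.

### 3.2 Order Sensitivity: A Matching Lower Bound

Our lower bounds use the fact that an epoch can record a smooth function of its own prefix sums in an extra coordinate.

A *test* consists of a scale $\ell>0$, vectors $v_1,\dots,v_n\in\mathbb R^D$ of norm at most $1$, and functions $\phi_i\in C^3(\mathbb R^D)$ whose derivatives of orders $0$ to $3$ have operator norm at most $\Gamma$. Put
$$p^\pi_t=\sum_{s\le t}v_{\pi(s)},\qquad Z_\pi=\sum_{t=1}^n\phi_{\pi(t)}(p^\pi_{t-1}/\ell),\qquad\bar Z=\frac1{n!}\sum_\pi Z_\pi,$$
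and define $\operatorname{err}(\mathcal A)=\sum_jc_jZ_{\pi_j}-\bar Z$.

**Lemma 3.4.**

*(a) Every scheme and every test satisfy $\mathsf S(\mathcal A)\ge\frac{\ell^2}{32\Gamma}|\operatorname{err}(\mathcal A)|$.*

*(b) Consider a random test with finitely many outcomes, fixed $\ell$ and $\Gamma$, and exchangeable pairs $(v_i,\phi_i)$. Suppose $\mathbb E\operatorname{err}(\mathcal A)^2\ge\varepsilon$ for every fixed $m$-order average. Then every random $m$-order average has $\mathsf V\ge\big(\frac{\ell^2}{32\Gamma}\big)^2\varepsilon$.*

**Proof.** See Appendix A.4. ∎

**Theorem 3.5.** *Fix an integer $r\ge1$, and let $n\ge n_0(r)$ and $2\le m\le n^r$. Every $m$-order scheme, with arbitrary real weights, satisfies*
$$\mathsf S(\mathcal A)\ge\frac{c(r)\,n^3}{\min\{m,n\}}.$$

**Proof.** See Appendix A.5. ∎

Some restriction on $m$ is necessary, since the average of all $n!$ orders has $\mathsf S=0$.

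A family that orders all triples uniformly removes the order dependence of the $\gamma^3$ Taylor coefficient on every fixed $C^\infty$ problem. This is consistent with Theorem 3.5, whose hard problems depend on $\gamma$. The theorem shows that, for families of polynomial size, such cancellation cannot push the uniform guarantee below order $\gamma^3n^2$.

### 3.3 Permutation Variance: Reduction and Sharpness

For uniform $U$, write the orthogonal (ANOVA) decomposition of Efron and Stein (1981) as
$$h(U)=\sum_{S\subseteq[n]}h_S(U_S)=\mu(w)+\sum_ih_i(U_i)+R(U).$$
Each $h_S$ has mean zero in each of its variables, and $R$ collects the terms with $|S|\ge2$. The next lemma says that paired reversal is close to a sum of smooth functions of the individual positions.

**Lemma 3.6.** *Each $h_i$ is differentiable, and $h_i'$ is $C\gamma^3n^2$-Lipschitz. Moreover, $\mathbb E\|R\|^2\le C\gamma^6n^4$.*

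**Proof.** See Appendix A.6. ∎

**Theorem 3.7.** *For all $n,m\ge2$,*
$$\mathsf V(\mathrm{SR})\le C\Big(\frac{n^5}{m^5}+\frac{n^4}m\Big).$$

**Proof.** See Appendix A.7. ∎

**Theorem 3.8.** *Fix an integer $r\ge1$, and let $n\ge n_0(r)$ and $2\le m\le n^r$. Every random $m$-order average satisfies*
$$\mathsf V(\mathcal A)\ge c(r)\Big(\frac{n^5}{m^5}+\frac{n^4}m\Big).$$

**Proof.** See Appendix A.8. ∎

The two most direct extensions of paired reversal fall short of these laws.

**Proposition 3.9.** *Let $n$ exceed an absolute constant.*

*(a) Every scheme made of cyclic shifts of the identity and of its reverse has $\mathsf S\ge cn^3$.*

*(b) For even $m$, the mean of $m/2$ independent uniform orders and their reverses has $\mathbb E\,\mathsf S\ge cn^3/\sqrt m$ and $\mathsf V\ge cn^5/m$.*

**Proof.** See Appendix A.9. ∎

The results for polynomial $m$ are collected below.

| Scheme | Sensitivity $\mathsf S$ | Variance $\mathsf V$ |
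|---|---|---|
| Paired reversal, bounds of NPK | $O(n^3)$ | $O(n^6)$ |
| Paired reversal, sharp values | $\Theta(n^3)$ | $\Theta(n^5)$ |
| Independent reversed pairs | $\Omega(n^3/\sqrt m)$ in expectation | $\Theta(n^5/m)$ |
| Best average of $m$ orders | $\Theta(n^3/\min\{m,n\})$ | $\Theta(n^5/m^5+n^4/m)$ |

## 4 Conclusion

We determined how much order dependence can be removed by averaging $m$ data-independent epochs. Worst-case sensitivity falls like $1/m$ until $m\asymp n$, and then stays at the same order for every polynomial budget. Permutation variance falls like $m^{-5}$ until $m\asymp n^{1/4}$, and like $1/m$ afterwards. Coordinating the orders therefore reduces variance by a factor of order $\min\{m^4,n\}$ relative to independent reversed pairs.

Three cases remain open: superpolynomial $m$, the variance of schemes with negative weights, and orders chosen from observed gradients.

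## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $\chi(x)=(-1)^{\operatorname{Tr}x}$ be the standard additive character of $\mathbb F_q$. When $q=1$, all sums over $\lambda\ne0$ below are empty.

**Step 1: Partial character sums.** Fix $\lambda\ne0$. Put $\epsilon_s=\chi(\lambda s^3)$ and $\kappa_t=\sum_{0\le s<t}\epsilon_s$. Since cubing is a bijection, $\kappa_0=\kappa_q=0$. We claim that
$$\sum_{t=0}^q\kappa_t^4\le Cq^3,\qquad\text{and hence}\qquad\sum_{t=0}^q\kappa_t^2\le Cq^2.\tag{4}$$

Let $W(\theta)=\sum_x\chi(\lambda x^3+\theta x)$. Using $\operatorname{Tr}y=\operatorname{Tr}y^2$,
$$W(\theta)^2=\sum_u\chi(\lambda u^3+\theta u)\sum_x\chi\big((\lambda u+\lambda^2u^4)x^2\big)\le2q,$$
because the inner sum vanishes unless $u=0$ or $\lambda u^3=1$.

The dyadic intervals $I$ of length $2^l$ are the cosets of an $\mathbb F_2$-subspace $E_l$. Write $\epsilon(I)=\sum_{s\in I}\epsilon_s$. Parseval's identity on $\mathbb F_q/E_l$ gives
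$$\sum_I\epsilon(I)^2=\frac1{|E_l^\perp|}\sum_{\theta\in E_l^\perp}W(\theta)^2\le2q,$$
so $\sum_I\epsilon(I)^4\le4q^2$.

For $t<q$, the binary expansion of $t$ splits $[0,t)$ into at most one dyadic interval of each length. An interval of length $2^l$ is used for at most $2^l$ values of $t$. By Minkowski's inequality,
$$\Big(\sum_t\kappa_t^4\Big)^{1/4}\le\sum_{l<\nu}(4q^2\,2^l)^{1/4}\le Cq^{3/4}.$$
This proves (4).

**Step 2: Reduction to blocks.** Replace $X_i(t)$ and $Y_i(t)$ by their values at the first time of the slot containing $t$. This changes the left side of (3) by $O(\gamma bN^2)$. It changes each prefix or suffix sum by $O(\gamma bN)=O(b)$, and rounding its endpoint to a slot boundary costs another $O(b)$. Since $b\le N$, these errors are within the stated bounds.

From now on $s,t$ denote slots. Define
$$\mathcal X_s(a)=\sum_{i\in B_a}X_i(sb+1)=\sum_{\lambda}\chi(\lambda a)\hat X_s(\lambda),$$
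where the second equality defines the Fourier coefficients. Define $\mathcal Y_s$ and $\hat Y_s$ likewise. Centering gives $\hat X_s(0)=\hat Y_s(0)=0$. Set $\hat X_q=\hat X_{q-1}$ and $\hat Y_q=\hat Y_{q-1}$, and write $\delta\hat X_s=\hat X_s-\hat X_{s-1}$.

Let $\bar\eta=\gamma N\le2$ and
$$\alpha_\lambda^2=\|\hat X_0(\lambda)\|^2+\|\hat Y_0(\lambda)\|^2+\frac q{\bar\eta^2}\sum_{s=1}^{q}\big(\|\delta\hat X_s(\lambda)\|^2+\|\delta\hat Y_s(\lambda)\|^2\big).$$
A block sum has norm $O(b)$, and it changes by $O(\gamma b^2)=O(\bar\eta b/q)$ between consecutive slots. Parseval's identity therefore gives
$$\sum_\lambda\alpha_\lambda^2\le Cb^2.\tag{5}$$
By Cauchy–Schwarz, $\|\hat X_s(\lambda)\|$ and $\|\hat Y_s(\lambda)\|$ are at most $3\alpha_\lambda$ for every $s$.

**Step 3: Prefix and suffix sums.** Fix $\lambda\neq0$ and omit it from the coefficients. Summation by parts gives
$$\sum_{s<t}\epsilon_s\hat X_s=\kappa_t\hat X_t-\sum_{s=1}^t\kappa_s\,\delta\hat X_s.\tag{6}$$
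By (4) and Cauchy–Schwarz, the last sum has norm at most $C\alpha_\lambda\sqrt q$. Applying (6) at both $t$ and $q$, we obtain
$$\Big\|\sum_{s<t}\epsilon_s\hat X_s\Big\|+\Big\|\sum_{t\le s<q}\epsilon_s\hat X_s\Big\|\le C\alpha_\lambda(|\kappa_t|+\sqrt q).\tag{7}$$
The same holds for $\hat Y$.

The sum over the first $t$ slots is
$$\sum_{s<t}\mathcal X_s(s^3+\beta)=\sum_{\lambda\ne0}\chi(\lambda\beta)\sum_{s<t}\chi(\lambda s^3)\hat X_s(\lambda).$$
By orthogonality in $\beta$ and by (4), (5) and (7), its mean square, summed over $t$, is at most $Cq^2b^2=CN^2$. The same argument applies to suffixes. Each slot boundary accounts for at most $b$ time indices, which proves (2).

**Step 4: Pair sums.** Suppose slot $s$ holds $B_a$. Averaged over the two reading directions, the pairs inside this slot contribute
$$\tfrac12\langle\mathcal X_s(a),\mathcal Y_s(a)\rangle-\tfrac12\sum_{i\in B_a}\langle X_i(sb+1),Y_i(sb+1)\rangle.$$
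Summed over slots, the second terms give the main term of (3), up to $O(\gamma N^2)$.

Add the first terms to the pairs from different slots, and average over $\beta$. The result is $\sum_{\lambda\ne0}J_\lambda$, where
$$J_\lambda=\sum_{0\le s<t<q}\epsilon_s\epsilon_t\langle\hat X_s,\hat Y_t\rangle+\frac12\sum_{t<q}\langle\hat X_t,\hat Y_t\rangle.$$
Insert (6), use $\epsilon_t\kappa_t+\frac12=\frac12(\kappa_{t+1}^2-\kappa_t^2)$, and sum by parts again:
$$J_\lambda=-\frac12\sum_{s=1}^{q-1}\kappa_s^2\big(\langle\hat X_s,\hat Y_s\rangle-\langle\hat X_{s-1},\hat Y_{s-1}\rangle\big)-\sum_{s=1}^{q-1}\kappa_s\Big\langle\delta\hat X_s,\sum_{s\le t<q}\epsilon_t\hat Y_t\Big\rangle.$$
By (7), Cauchy–Schwarz and (4),
$$|J_\lambda|\le C\alpha_\lambda\sum_s(\kappa_s^2+q)\big(\|\delta\hat X_s\|+\|\delta\hat Y_s\|\big)\le C\alpha_\lambda\,q^{3/2}\,\frac{\bar\eta\alpha_\lambda}{\sqrt q}.$$
By (5), $\sum_\lambda|J_\lambda|\le C\bar\eta qb^2=C\gamma N^2b$. This proves (3). ∎

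### A.2 Proof of Theorem 3.2

Changing $\sigma$ only relabels the components. It suffices to approximate the output, in each direction, by a quantity that is invariant under relabeling.

**Step 1: An invariant reference path.** Let $\bar f=\frac1N\sum_{i=1}^Nf_i$, and fix a unit vector $u$. Set $y_0=w$, $u_N=u$, and
$$y_t=y_{t-1}-\gamma\nabla\bar f(y_{t-1}),\qquad u_{t-1}=\big(I-\gamma\nabla^2\bar f(y_{t-1})\big)u_t.$$
Then $\|u_t\|\le e^3$. Both sequences have first differences $O(\gamma)$ and second differences $O(\gamma^2)$. Hence the arrays
$$X_i(t)=\nabla(\bar f-f_i)(y_{t-1}),\qquad Y_i(t)=\nabla^2(\bar f-f_i)(y_{t-1})\,u_t$$
are admissible with an absolute constant.

**Step 2: Distance from the path.** Let $w_t$ be the iterates in the order $\pi$, and let $e_t=w_t-y_t$. Then
$$e_t-e_{t-1}=\gamma X_{\pi(t)}(t)-\gamma\big(\nabla f_{\pi(t)}(w_{t-1})-\nabla f_{\pi(t)}(y_{t-1})\big).\tag{8}$$
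The last term is $O(\gamma\|e_{t-1}\|)$. With $P_t=\sum_{s\le t}X_{\pi(s)}(s)$, the discrete Gronwall inequality gives $\|e_t\|\le\gamma\|P_t\|+C\gamma^2\sum_s\|P_s\|$. By Cauchy–Schwarz and (2),
$$\mathbb E\sum_t\|e_t\|^2\le C\gamma^2N^2b.\tag{9}$$

Expand the gradient difference in (8) to first order, take the inner product with $u_t$, and telescope:
$$\langle u,e_N\rangle=\gamma\sum_t\langle u_t,X_{\pi(t)}(t)\rangle+\gamma\sum_t\langle Y_{\pi(t)}(t),e_{t-1}\rangle+O\Big(\gamma\sum_t\|e_t\|^2\Big).\tag{10}$$
By (9), the last term has mean $O(\gamma^3N^2b)$.

**Step 3: The first sum in (10).** Let $\xi_i(t)=\langle u_t,X_i(t)\rangle$. We have $\sum_i\xi_i(t)=0$. By Step 1 and the Lipschitz Hessians, $\xi_i$ has second differences $O(\gamma^2)$.

Component $i$ lies in a uniform slot, at one of two equally likely positions symmetric about the center of the slot. The mean of $\xi_i$ at these positions is within $O(\gamma^2b^2)$ of its mean over the slot, because the two means agree for affine sequences. Thus
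$$\mathbb E\sum_t\xi_{\pi(t)}(t)=\frac1N\sum_{i,t}\xi_i(t)+O(\gamma^2Nb^2)=O(\gamma^2N^2b).$$

**Step 4: The second sum in (10).** Put $Q_s=\sum_{t>s}Y_{\pi(t)}(t)$. By (8),
$$\sum_t\langle Y_{\pi(t)}(t),e_{t-1}\rangle=\sum_s\langle Q_s,e_s-e_{s-1}\rangle=\gamma\sum_{s<t}\langle X_{\pi(s)}(s),Y_{\pi(t)}(t)\rangle+O\Big(\gamma\sum_s\|Q_s\|\|e_{s-1}\|\Big).$$
The error has mean $O(\gamma^2N^2b)$ by (2), (9) and Cauchy–Schwarz. The main term is given by (3). Altogether,
$$\langle u,\mathbb Ew_N\rangle=\langle u,y_N\rangle-\frac{\gamma^2}2\sum_i\langle X_i(1),Y_i(1)\rangle+O(\gamma^3N^2b).\tag{11}$$

The first two terms on the right are invariant under relabeling. Since $u$ is arbitrary, $\mathsf S\le CN^2b=CN^3/q\le Cn^3/\min\{m,n\}$. ∎

### A.3 Proof of Corollary 3.3

Let $\eta=\gamma n$. The path $y_t$ is gradient descent on $F$ with step $\eta/N$. Smoothness gives $\|\nabla F(y_t)\|\le C\|\nabla F(w)\|$, and hence
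$$y_N=w-\eta\nabla F(w)+O(\eta^2\|\nabla F(w)\|).$$
By (11), one round has the form $w^+=w-\eta(\nabla F(w)+\xi)$ with
$$\|\xi\|\le C\big(\eta\|\nabla F(w)\|+\eta/n+\eta^2/m\big).$$
For $\eta\le2/3$, smoothness also gives $F(w^+)\le F(w)-\frac\eta2\|\nabla F(w)\|^2+\frac\eta2\|\xi\|^2$. For $\eta\le c$, summing over rounds yields
$$\frac1K\sum_{e<K}\|\nabla F(w^e)\|^2\le\frac{4\Delta}{\eta K}+C\Big(\frac{\eta^2}{n^2}+\frac{\eta^4}{m^2}\Big).$$
Take $\eta=\min\{c,(\Delta n^2/K)^{1/3},(\Delta m^2/K)^{1/5}\}$. ∎

### A.4 Proof of Lemma 3.4

Let $\delta=\gamma\ell/2$. On $\mathbb R^D\times\mathbb R$, define
$$f_i(x,z)=-\tfrac12\langle v_i,x\rangle-\frac{\delta^3}{8\Gamma}\sin(z/\delta)\,\phi_i(x/\delta).$$
By the product rule, the $k$th derivative of the second term has norm at most $2^k\delta^{3-k}/8$ for $k\le3$. So these functions form a problem for all small $\gamma$, whatever the value of $L>0$.

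Start at the origin and let $\gamma\to0$ with the test fixed. The iterates satisfy $x_t=\frac\gamma2p_t^\pi+o(\gamma)$ and $z_t=o(\gamma)$. Therefore
$$z_n=\frac{\gamma\delta^2}{8\Gamma}\sum_t\cos(z_{t-1}/\delta)\,\phi_{\pi(t)}(x_{t-1}/\delta)=\frac{\gamma^3\ell^2}{32\Gamma}\big(Z_\pi+o(1)\big),$$
uniformly over the finitely many $\pi$.

Since $\mu$ is the mean of the $T^{\mathcal A}_\sigma$, we have $\|T^{\mathcal A}_{\mathrm{id}}(0)-\mu(0)\|\le\gamma^3\mathsf S(\mathcal A)$. Reading the last coordinate proves (a).

For (b), each outcome of the test gives
$$\mathsf V\ge\Big(\frac{\ell^2}{32\Gamma}\Big)^2\,\mathbb E_{\mathcal A,\sigma}\Big(\sum_jc_jZ_{\sigma\circ\pi_j}-\bar Z\Big)^2.$$
Average over the test. Exchangeability allows us to remove $\sigma$, and conditioning on $\mathcal A$ finishes the proof. ∎

### A.5 Proof of Theorem 3.5

**Preliminaries.** Fix two smooth functions $\psi,\omega:\mathbb R\to[0,1]$ such that:

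- $\psi=1$ on $[\frac13,\frac23]$, and $\psi=0$ outside $(\frac14,\frac34)$;
- $\omega=1$ on $(-\infty,\frac1{32}]$, and $\omega=0$ on $[\frac1{16},\infty)$.

The first three derivatives of $x\mapsto\omega(\|x\|^2)$ are bounded independently of the dimension.

Hoeffding (1963, Theorem 4) shows that the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. Consequently, if $x\in[-1,1]^n$ has sum zero, $\pi$ is uniform and $k$ is even, then
$$\mathbb E\Big(\sum_{s\le t}x_{\pi(s)}\Big)^k\le C(k)\,n^{k/2},\qquad C(2)=1.\tag{12}$$

In both cases below we build a test with $Z_{\pi_j}=0$ for every $j$. Then $|\operatorname{err}(\mathcal A)|=\bar Z$, regardless of the weights.

**Case 1: $m\le n/64$.** Let $\epsilon_i^j=1$ on the first $\lfloor n/2\rfloor$ components of $\pi_j$, let $\epsilon_i^j=-1$ on the last $\lfloor n/2\rfloor$, and let it be $0$ on the middle component if there is one. Take
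$$v_i=\frac{(1,\epsilon_i^1,\dots,\epsilon_i^m)}{\sqrt{2m}},\qquad\ell=\frac n{\sqrt{2m}},\qquad\phi_i(\tau,\zeta)=\psi(\tau)\,\omega(\|\zeta\|^2).$$
Then $\Gamma\le C$ and $p_t^\pi/\ell=(t/n,\zeta_t)$, where the $j$th coordinate of $\zeta_t$ is $\frac1n\sum_{s\le t}\epsilon^j_{\pi(s)}$.

Along $\pi_j$ this coordinate equals $\min\{t,n-t\}/n$, which exceeds $\frac14$ whenever $\psi(t/n)\ne0$. Hence $Z_{\pi_j}=0$.

For uniform $\pi$, (12) gives $\mathbb E\|\zeta_t\|^2\le m/n\le1/64$. Thus $\omega(\|\zeta_t\|^2)=1$ with probability at least $\frac12$. At least $n/4$ integers $t$ lie in $[n/3,2n/3]$, so $\bar Z\ge n/8$. Lemma 3.4(a) gives $\mathsf S\ge cn^3/m$.

**Case 2: $n/64<m\le n^r$.** It suffices to prove $\mathsf S\ge c(r)n^2$. Take $v_i=\mathbf e_i-\frac1n\mathbf1\in\mathbb R^n$ and $\ell=\sqrt n$. Write
$$a_t^\pi=\frac{p_t^\pi}{\sqrt n}=\frac1{\sqrt n}\Big(\mathbf1_{\{\pi(1),\dots,\pi(t)\}}-\frac tn\mathbf1\Big).$$
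For $t\le t'$,
$$\langle a^\pi_t,a^\pi_{t'}\rangle=\frac tn\Big(1-\frac{t'}n\Big).\tag{13}$$
In particular $\|a_t^\pi\|^2\le\frac14$. For fixed $\pi',t,t'$, uniform $\pi$ and even $k$, (12) gives
$$\mathbb E\langle a_t^\pi,a_{t'}^{\pi'}\rangle^k\le C(k)\,n^{-k/2}.\tag{14}$$

Now set $k=r+2$. Let $P$ be the orthogonal projection onto the span of the tensors $(a_t^{\pi_j})^{\otimes k}$, for all $j$ and $0\le t<n$. Its rank is at most $mn$. Take
$$\phi_i(a)=\omega(\|a\|^2/8)\,\|(I-P)a^{\otimes k}\|^2.$$
The second factor is the diagonal of a $2k$-linear form of norm at most $1$. The first factor is supported in the unit ball and equals $1$ at every $a_t^\pi$. Hence $\Gamma\le Ck^3$, and $Z_{\pi_j}=0$ by the choice of $P$.

For uniform $\pi$, let $a=a_t^\pi$, and let $a'$ be an independent copy. The matrix $\Sigma=\mathbb E[a^{\otimes k}(a^{\otimes k})^\top]$ has $\|\Sigma\|_F^2=\mathbb E\langle a,a'\rangle^{2k}$. By (14),
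$$\mathbb E\|Pa^{\otimes k}\|^2=\operatorname{tr}(P\Sigma)\le\sqrt{mn}\,\|\Sigma\|_F\le C(r)\sqrt{n^{r+1-k}}=C(r)\,n^{-1/2}.$$
For $n/3\le t\le2n/3$, (13) gives $\|a^{\otimes k}\|^2\ge(2/9)^k$. Since $\phi_i\ge0$, it follows that $\bar Z\ge c(r)n$ for $n\ge n_0(r)$. Lemma 3.4(a) gives $\mathsf S\ge c(r)n^2$. ∎

### A.6 Proof of Lemma 3.6

Let $\Phi$ be a composition of at most $n$ gradient steps with step sizes in $[0,\gamma]$. The Jacobian of each step is within $3\gamma/2$ of $I$ and is $\gamma$-Lipschitz. The gradient bound and the chain rule give
$$\|\Phi(x)-x\|\le\gamma n,\qquad\|D\Phi-I\|\le C\gamma n,\qquad\operatorname{Lip}(D\Phi)\le C\gamma n.\tag{15}$$

**Step 1: One position.** Let $\bar h_i(u)=\mathbb E[T(U)\mid U_i=u]$, so that
$$h_i(u)=\tfrac12\big(\bar h_i(u)+\bar h_i(1-u)\big)-\mu(w).$$
For $j\ne i$, insert both $i$ and $j$ at time $u$, and keep every other component $l$ at time $U_l$. Let $\mathcal K_j(u)$ be the output with $j$ before $i$, minus the output with $i$ before $j$.

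Moving $U_i$ from $u$ to $u'>u$ changes $T(U)$ by $\sum_{j\ne i}\mathbf1\{u<U_j<u'\}\mathcal K_j(U_j)$. The function $\mathcal K_j$ is independent of $U_j$, so
$$\bar h_i(u')-\bar h_i(u)=\int_u^{u'}\sum_{j\ne i}\mathbb E\mathcal K_j(s)\,ds.\tag{16}$$

The function $\mathcal K_j$ is constant except for jumps at the times $U_l$. At such a jump, let $x$ be the iterate before the three steps $i,j,l$, and let $\Phi$ be the composition of the later steps. Each one-sided value of $\mathcal K_j$ has the form $\Phi(x')-\Phi(x'')$. Here $x'$ and $x''$ result from the three steps, in two orders that differ by exchanging the adjacent steps $i$ and $j$. By (1) with three components,
$$x'-x''=\gamma^2\big(\nabla^2f_i\nabla f_j-\nabla^2f_j\nabla f_i\big)(x)+O(\gamma^3),$$
whether $l$ comes first or last. Both points are within $3\gamma$ of $x$, so (15) gives
$$\Phi(x')-\Phi(x'')=D\Phi(x)(x'-x'')+O(\gamma^3).$$

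Each jump is therefore $O(\gamma^3)$. An interval $[u,u']$ contains at most $n(u'-u)$ jumps in expectation, so $\mathbb E\mathcal K_j$ is $C\gamma^3n$-Lipschitz. By (16), $\bar h_i'$ and $h_i'$ exist and are $C\gamma^3n^2$-Lipschitz.

**Step 2: Two positions.** Fix $i\ne j$. Let $T^{\theta,\theta'}$ be the output when the step sizes of $i$ and $j$ are multiplied by $\theta,\theta'\in[0,1]$.

Suppose $i$ precedes $j$. Let $y_\theta$ be the iterate just before step $j$, and let $\Phi$ be the composition of the steps after $j$. Then
$$\partial_{\theta'}T^{\theta,\theta'}=-\gamma\,D\Phi\big(y_\theta-\theta'\gamma\nabla f_j(y_\theta)\big)\,\nabla f_j(y_\theta).$$
By (15), $y_\theta=w+O(\gamma n)$ and $y_1-y_0=-\gamma g_i+O(\gamma^2n)$. Hence
$$\nabla f_j(y_1)-\nabla f_j(y_0)=-\gamma H_jg_i+O(\gamma^2n).$$
The Jacobian factor is $I+O(\gamma n)$, and it changes by $O(\gamma^2n)$ between $\theta=0$ and $\theta=1$. Subtracting and integrating over $\theta'$ gives
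$$T^{1,1}-T^{1,0}-T^{0,1}+T^{0,0}=\gamma^2H_jg_i+O(\gamma^3n).$$

Average this identity over $U$ and $\mathbf1-U$. Its leading term becomes the constant $\frac{\gamma^2}2(H_jg_i+H_ig_j)$. Moreover, $T^{1,0}$ and $T^{0,0}$ do not depend on $U_j$, and $T^{0,1}$ does not depend on $U_i$.

So $h$ is the sum of a function independent of $U_i$, a function independent of $U_j$, and a uniformly $O(\gamma^3n)$ error. The orthogonal projection onto the terms $h_S$ with $S\supseteq\{i,j\}$ annihilates the first two. Therefore
$$\sum_{S\supseteq\{i,j\}}\mathbb E\|h_S\|^2\le C\gamma^6n^2.$$
Summing over pairs gives $\mathbb E\|R\|^2\le C\gamma^6n^4$. ∎

### A.7 Proof of Theorem 3.7

**The case $m<8$.** Since $h_i$ is symmetric about $\frac12$, we have $h_i'(\frac12)=0$. Lemma 3.6 then bounds the oscillation of $h_i$ by $C\gamma^3n^2$. Thus $\operatorname{Var}h\le C\gamma^6n^5$, as required.

Now let $M\ge2$. The law of SR is invariant under relabeling, so we may ignore $\sigma$. Its output is unbiased, and we bound the variances of its additive part and its remainder separately.

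**The additive part.** It equals
$$\frac1M\sum_{i=1}^n\sum_{k=1}^M\frac12\Big[h_i\Big(\frac{k-V_{ik}}M\Big)+h_i\Big(\frac{k-1+V_{ik}}M\Big)\Big].$$
The $nM$ summands are independent. By Lemma 3.6, each is within $C\gamma^3n^2/M^2$ of the constant $h_i((k-\frac12)/M)$. The variance is therefore at most $C\gamma^6n^5/M^5$.

**The remainder.** We use the standard Latin hypercube argument (Owen, 1997). Each $U^j$ is uniform on the cube. For $j\ne j'$, the pairs $(U_i^j,U_i^{j'})$ are independent across $i$. If $\int_0^1g=0$, then
$$\mathbb E\big[g(U_i^{j'})\mid U_i^j\big]=-\frac{(\Pi g)(U_i^j)}{M-1},$$
where $\Pi$ averages over each of the $M$ cells of $[0,1]$.

Thus conditional expectation preserves each ANOVA subspace, and has norm at most $(M-1)^{-|S|}$ on the one indexed by $S$. Since $R$ involves only $|S|\ge2$,
$$|\mathbb E\langle R(U^j),R(U^{j'})\rangle|\le(M-1)^{-2}\,\mathbb E\|R\|^2.$$
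Consequently,
$$\mathbb E\Big\|\frac1M\sum_jR(U^j)\Big\|^2\le\frac{\mathbb E\|R\|^2}{M-1}\le\frac{C\gamma^6n^4}M.$$
The same holds for the $\tilde U^j$. The triangle inequality in $L^2$ and $M\ge m/8$ complete the proof. ∎

### A.8 Proof of Theorem 3.8

We apply Lemma 3.4(b) once for each term. Fix an $m$-order average.

**The term $n^5/m^5$.** We may assume $m\le n/24$, since otherwise this term is $O(n^4/m)$. Take $D=1$, $v_i=1$, $\ell=\lfloor n/(2m)\rfloor\ge12$, and
$$\phi_i(x)=\sum_{k=0}^{2m-1}\epsilon_{ik}\,\psi(x-k),$$
with independent uniform signs $\epsilon_{ik}$. The bumps have disjoint supports, so $\Gamma\le C$.

For each $i$, a single $Z_\pi$ involves at most one sign $\epsilon_{ik}$. Hence at least $nm$ signs do not occur in $\sum_jc_jZ_{\pi_j}$. In $\bar Z$, every sign has coefficient
$$\frac1n\sum_{t=0}^{n-1}\psi(t/\ell-k)\ge\frac\ell{4n}\ge\frac1{16m}.$$
By orthogonality, $\mathbb E\operatorname{err}^2\ge n/(256m)$. Therefore $\mathsf V\ge c\,\ell^4n/m\ge c\,n^5/m^5$.

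**The term $n^4/m$.** Let $\epsilon\in\{\pm1\}^n$ be uniform, with coordinate mean $\bar\epsilon$. Take
$$v_i=\tfrac12(\epsilon_i-\bar\epsilon),\qquad\ell=\tfrac12\sqrt n,\qquad\phi_i=\cos.$$
With $a_t^\pi$ as in Appendix A.5, we have $Z_\pi=\sum_{t=0}^{n-1}\cos\langle\epsilon,a_t^\pi\rangle$.

Set $k=2r+2$. Let $z_\pi$ and $\bar z$ be the degree-$k$ parts of $Z_\pi$ and $\bar Z$ in their multilinear expansions in $\epsilon$. Then
$$\mathbb E\operatorname{err}^2\ge\Big\|\sum_jc_jz_{\pi_j}-\bar z\Big\|_{L^2}^2.$$

For $|S|=k$, the coefficient of $\prod_{i\in S}\epsilon_i$ in $\cos\langle\epsilon,a\rangle$ is
$$(-1)^{k/2}\,\Omega(a)\prod_{i\in S}\tan a_i,\qquad\Omega(a)=\prod_i\cos a_i.$$
When $\|a\|^2\le\frac14$, we have $\frac78\le\Omega(a)\le1$. Let $\mathrm e_k$ denote the $k$th elementary symmetric polynomial. It follows that
$$\langle z_\pi,z_{\pi'}\rangle=\sum_{t,t'=0}^{n-1}\Omega(a)\Omega(a')\,\mathrm e_k(y),\tag{17}$$
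where $a=a_t^\pi$, $a'=a_{t'}^{\pi'}$ and $y_i=\tan a_i\tan a_i'$.

The coordinates of $a$ and $a'$ are at most $n^{-1/2}$ in absolute value. Hence
$$\sum_iy_i=\langle a,a'\rangle+O(1/n),\qquad\Big|\sum_iy_i^l\Big|\le2^ln^{1-l}\le2^ln^{-l/2}\quad(l\ge2).$$
Newton's identities express $k!\,\mathrm e_k$ as $(\sum_iy_i)^k$ plus products of power sums of total degree $k$, each with a factor of degree at least two. Thus
$$\big|k!\,\mathrm e_k(y)-\langle a,a'\rangle^k\big|\le C(r)\sum_{l=0}^{k-1}|\langle a,a'\rangle|^l\,n^{-(k-l)/2}\le\tfrac12\langle a,a'\rangle^k+C(r)\,n^{-k/2}.$$
The last step uses Young's inequality and the fact that $k$ is even.

Insert this in (17). For all $\pi,\pi'$ and $n\ge n_0(r)$, we obtain
$$\langle z_\pi,z_{\pi'}\rangle\ge-C(r)\,n^{2-k/2},\qquad\|z_\pi\|^2\ge c(r)\,n^2,\qquad\langle z_\pi,\bar z\rangle\le C(r)\,n^{2-k/2}.$$
The second bound uses (13), which gives $\langle a_t^\pi,a_{t'}^\pi\rangle\ge\frac19$ for $t,t'\in[n/3,2n/3]$. The third uses (14).

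The weights are nonnegative and sum to one, and $\sum_jc_j^2\ge1/m$. Expanding the square therefore gives
$$\mathbb E\operatorname{err}^2\ge n^2\Big(\frac{c(r)}m-\frac{C(r)}{n^{r+1}}\Big)\ge\frac{c(r)\,n^2}{2m}$$
for $m\le n^r$ and $n\ge n_0(r)$. Since $\ell^4=n^2/16$, Lemma 3.4(b) yields $\mathsf V\ge c(r)\,n^4/m$. ∎

### A.9 Proof of Proposition 3.9

**(a)** Use the function $\phi_i$ from Case 1 of Appendix A.5, with $\ell=n/3$ and
$$v_i=\tfrac13\big(1,\;2\cos(2\pi i/n),\;2\sin(2\pi i/n)\big).$$
Every prefix of an allowed order is a cyclic interval. For $n/4\le t\le3n/4$, this gives
$$\|\zeta_t\|=\frac{2\sin(\pi t/n)}{n\sin(\pi/n)}\ge\frac{\sqrt2}\pi>\frac14.$$
So $Z_{\pi_j}=0$ for every $j$. For a uniform order, (12) gives $\mathbb E\|\zeta_t\|^2\le8/n$, and hence $\bar Z\ge n/8$ for large $n$. Lemma 3.4(a) gives $\mathsf S\ge cn^3$.

**(b)** Take $v_i=1$, $\ell=n$ and $\phi_i=\pm\psi$, choosing the signs after the scheme is drawn. Lemma 3.4(a) gives
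$$\mathsf S\ge cn^2\sum_{i=1}^n\Big|\frac1m\sum_j\psi\Big(\frac{\pi_j^{-1}(i)-1}n\Big)-\frac1n\sum_{t=0}^{n-1}\psi\Big(\frac tn\Big)\Big|.$$
For each $i$, the quantity inside the absolute value is a centered mean of $m/2$ independent, identically distributed variables in $[0,1]$, one for each reversed pair. Each takes the values $0$ and $1$ with probability at least $c$.

This centered mean $\xi$ therefore has $\mathbb E\xi^2\ge c/m$ and $\mathbb E\xi^4\le C/m^2$. Hölder's inequality gives
$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\frac c{\sqrt m}.$$
Thus $\mathbb E\,\mathsf S\ge cn^3/\sqrt m$.

By independence, $\mathsf V$ is $2/m$ times its value for paired reversal. That value is at least $cn^5$ by Theorem 3.8. ∎
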